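\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amssymb,amsthm,amsmath}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\e{\mathrm{e}}
\def\RR{\mathrm{RR}}
\def\GA{\mathrm{GA}}

\begin{document}
\title{Optimal use of memory in admission control\\ to an unobservable queue}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A controller admits Poisson arrivals to an exponential server and never observes the queue. Hassin and Ravner showed that gated admission (GA), which closes the entrance for a fixed time after each admission, stochastically dominates random routing (RR). We optimize over all history-dependent policies. Every stable GA policy with a positive threshold is itself strictly stochastically dominated, at equal throughput, by a gate that remembers one more number. Long-run welfare under linear waiting costs is maximized by a gate whose closing time adapts to the history. This gate is unique among stationary gates, is characterized by a busy-period condition, and beats GA whenever the reward exceeds the expected cost of one service. For loads $\rho<1$, the supremum of the gain over RR, in units of the waiting cost rate, is $1$ for GA and $k$ for gates that remember their last $k-1$ open periods. With full memory, the largest gain over all rewards is of order $1/(1-\rho)$ as $\rho\uparrow1$. We also find the exact divergence rate of the full-memory Price of Forgetting.
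\end{abstract}

\section{Introduction}

In the model of \citet{EH75}, customers arrive at an exponential server according to a Poisson process. Each served customer earns a reward and pays for the time spent in the system, and nobody sees the queue. The classical remedy for congestion is to let each arrival in with a fixed probability, directly or through a toll. This is random routing (RR).

A controller who cannot see the queue can still remember when customers were let in. \citet{HR26} study the policy that uses only the latest admission: the entrance is closed for a fixed time $\tau$, and the first arrival after that is admitted. Their main result is that this gated admission (GA) policy has a stochastically shorter queue than RR at equal throughput. They also show that the ratio of the optimal welfare under GA to that under RR, the Price of Forgetting (PoF), is unbounded, and they remark that for loads below one the difference is bounded. They leave open the optimal use of the whole history.

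This paper treats that problem. The controller may use all past arrival instants and decisions, and may randomize. The conditional law of the queue length is an infinite-dimensional state, and we do not work with it. We show instead that nothing is lost by using a gate whose closing time depends on how long the gate stood open on earlier occasions. These open periods are independent and identically distributed whichever gate is used, so the choice of a gate is a convex problem.

There are three contributions. First, every stable GA policy with $\tau>0$ is strictly dominated, in the same stochastic sense in which it dominates RR, by a gate that remembers its last open period (Proposition~\ref{prop:dominance}). Second, when the reward exceeds the expected cost of one service, a unique stationary gate maximizes welfare over all policies. We give a necessary and sufficient condition that identifies it, and show that it is never a GA policy (Theorem~\ref{thm:optimal}). Third, we measure what memory is worth. For loads below one, each additional remembered open period raises the supremum of the gain over RR by exactly the waiting cost rate (Proposition~\ref{prop:order}). The bounded gain of GA is therefore a consequence of its short memory. We find the order of the full-memory gain in heavy traffic, with the exact constant for loads above one (Proposition~\ref{prop:large}), and the exact divergence rate of the full-memory PoF (Proposition~\ref{prop:small}). We do not obtain the optimal gate in closed form.

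\subsection{Literature}

The closest work is \citet{HR26}. In telecommunications, GA and RR are known as call gapping and percent blocking \citep{B91}. \citet{LR03} prove that a fixed blocking time is optimal for a single exponential server without a waiting room. In that system the server is known to be busy after each admission, so the earlier history is irrelevant. \citet{AG11} define the PoF for routing to parallel unobservable queues.

\citet{Hu82} and \citet{Ha83} show that evenly spaced arrivals minimize the mean wait at a given rate, and \citet{Ha85} finds the best admission sequence that is fixed in advance. Our use of convexity and of averaging over shifts follows this line of work. The difference is that our controller must wait for Poisson arrivals and can react to their timing.

Three of our tools have known antecedents. Lemma~\ref{lem:two} concerns a queue with moving-average input, for which queue lengths that are geometric beyond the first few terms go back to \citet{FP65}; see also \citet{P67}. The busy-period derivative in Theorem~\ref{thm:optimal} is the usual one of perturbation analysis \citep{SZ88}. The policy in Section~\ref{sec:SA} is a leaky bucket \citep{R91} with unlimited token storage, and the determinant used to evaluate it is modelled on those of \citet{FW20} for Brownian queues in tandem.

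\section{Model}\label{sec:model}

Arrivals are Poisson with rate $\lambda$. Admitted customers are served in order of arrival, with independent exponential service times $S_n$ of rate $\mu$. Each earns $R$ and pays $C$ per unit of time in the system. We choose units so that $\mu=C=1$. Then $\lambda$ is the load $\rho$, which may exceed one, and the reward is $\nu=R\mu/C$. We assume $\nu>1$, as otherwise no admission is profitable.

A \emph{policy} is a sequence $0=T_0<T_1<T_2<\cdots$ with $\E T_n<\infty$, in which each $T_n$, $n\ge1$, is an arrival instant and a stopping time of the controller's filtration. This filtration is generated by the arrivals and by independent random numbers, and it is independent of the service times. The system starts empty. With $A_n=T_n-T_{n-1}$, the waiting and sojourn times of the $n$th admitted customer are
\begin{equation}\label{eq:lindley}
W_n=\sup_{m}\sum_{i=0}^{m-1}\bigl(S_{n-1-i}-A_{n-i}\bigr),\qquad D_n=W_n+S_n,
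\end{equation}
where $0\le m<n$. Social welfare is measured by the ratio criterion
\begin{equation}\label{eq:welfare}
u(\pi)=\limsup_{n\to\infty}\frac{n\nu-\sum_{i=1}^n\E D_i}{\E T_n},\qquad u^*=\sup_\pi u(\pi).
\end{equation}
For RR and GA this is the stationary welfare used by \citet{HR26}. A policy has \emph{spacing} $a$, and throughput $r=1/a$, if $\E T_n/n\to a$. Put $a_0=\max\{1,1/\lambda\}$, and let $X$ denote an $\mathrm{Exp}(\lambda)$ variable. Let $N_n$ be the number of customers found by the $n$th admitted customer. We drop the index for stationary variables.

Three families of policies are compared.
\begin{itemize}
\item \textbf{Random routing (RR).} At throughput $r<1$, $r\le\lambda$, the mean sojourn time is $1/(1-r)$. If $1-1/\sqrt\nu\le\lambda$, the best throughput is $1-1/\sqrt\nu$ and the best welfare is $u^*_\RR=(\sqrt\nu-1)^2$.
\item \textbf{Gated admission (GA).} The $A_n$ are independent copies of $\tau+X$, with $\tau\ge0$ constant. If $\tau+1/\lambda>1$, then $\P(N\ge j)=\sigma^j$ and $\E D=1/(1-\sigma)$, where $\sigma\in(0,1)$ solves
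\begin{equation}\label{eq:sigma}
\sigma=\frac{\lambda\,\e^{-(1-\sigma)\tau}}{\lambda+1-\sigma}.
\end{equation}
The best welfare is denoted by $u^*_\GA$.
\item \textbf{Adaptive gates.} After admission $n-1$ the gate is closed for a time $\tau_n$. It then stays open for a time $X_n$, until the next arrival, who is admitted. The rule is stationary:
\[
A_n=\tau_n+X_n,\qquad \tau_n=\tau(X_{n-1},X_{n-2},\dots),
\]
where the function $\tau$ is nonnegative and integrable. The $X_n$ are independent copies of $X$, and those with $n\le0$ are simulated at time zero. The gate has \emph{order} $k$ if $\tau_n$ depends only on $X_{n-1},\dots,X_{n-k+1}$. Order one is GA.
\end{itemize}

From now on ``gate'' means adaptive gate. We identify a gate with the random variable $\tau=\tau_0$, which is measurable with respect to $\mathcal H=\sigma(X_{-1},X_{-2},\dots)$, and we do not distinguish gates that agree almost surely. Its spacing is $a=\E\tau+1/\lambda$.

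The stationary queue of a gate is given by \eqref{eq:lindley} with $n\in\mathbb Z$ and all $m\ge0$. If $a>1$, the sums tend to $-\infty$ by the ergodic theorem, so $W_n$ is finite. Write $w(\tau)=\E D\le\infty$ for the stationary mean sojourn time. From an empty start, $\E D_n$ increases to $w(\tau)$, and so
\[
u(\tau)=\frac{\nu-w(\tau)}{\E\tau+1/\lambda}.
\]
Three facts follow from \eqref{eq:lindley}.
\begin{itemize}
\item[(F1)] $W_n$ is a convex nonincreasing function of the $A_i$. Hence $w$ is convex and nonincreasing.
\item[(F2)] By Jensen's inequality, $w(\tau)$ is at least the mean sojourn time in the D/M/1 queue with the same spacing. In particular, $w(\tau)<\infty$ implies $a>1$.
\item[(F3)] A bounded gate of finite order $k$ with $a>1$ has $w(\tau)<\infty$. Indeed, splitting the sum according to $i$ modulo $k$ gives $k$ random walks with negative drift and finite variance, and each has an integrable supremum.
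\end{itemize}

\section{Dominance over gated admission}\label{sec:dominance}

A short open period suggests a long queue, and so it should be followed by a longer closure. We show that a small adjustment of this kind improves the entire distribution of the queue length. The first step is to solve the queue for gates of order two.

\begin{lemma}\label{lem:two}
Let $\tau_n=f(X_{n-1})$, where $f\ge0$ is bounded and the spacing $a$ exceeds $1$. Let $s$ be the unique root in $(0,1)$ of $s=\E\e^{-(1-s)(X+f(X))}$. Then, for $j\ge1$,
\begin{equation}\label{eq:two}
\P(N\ge j)=\gamma s^j,\qquad
\gamma=\frac{\E\e^{-f(X)}\;\E\e^{-(1-s)X}}{\E\e^{-f(X)-(1-s)X}}.
\end{equation}
\end{lemma}

\begin{proof}
The root exists and is unique because the right side of its equation is strictly convex in $s$, positive at $0$, and equal to $1$ with slope $a>1$ at $s=1$.

Let $q_j(x)=\P(N_n\ge j\mid X_n=x)$. We have $N_n=(N_{n-1}+1-M)^+$, where the number $M$ of potential service completions is conditionally Poisson with mean $A_n$. Hence $q_0=1$ and
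\begin{equation}\label{eq:qrec}
q_j(x)=\E\,q_{j-1+M}(X)\quad(j\ge1),\qquad M\mid X\sim\mathrm{Poisson}\bigl(f(X)+x\bigr).
\end{equation}
Put $\tilde q_0=1$ and $\tilde q_j(x)=c\,\e^{-(1-s)x}s^j$ for $j\ge1$, where $c=\E\e^{-f(X)}/\E\e^{-f(X)-(1-s)X}$. Since $\E[s^M\mid X]=\e^{-(1-s)(f(X)+x)}$, the equation for $s$ shows that $\tilde q$ satisfies \eqref{eq:qrec} for $j\ge2$. For $j=1$, the event $M=0$ contributes the extra term
\[
\e^{-x}\,\E\bigl[(1-c\,\e^{-(1-s)X})\,\e^{-f(X)}\bigr],
\]
which vanishes by the choice of $c$.

Thus $q-\tilde q$ is a bounded harmonic function of the Markov chain $(j,x)\to(j-1+M,X)$, absorbed at $j=0$. It vanishes at $j=0$. It tends to zero uniformly in $x$ as $j\to\infty$, because $q_j(x)\le\P(N\ge j-1)$. By the law of large numbers and $a>1$, the first coordinate of the chain is either absorbed or tends to infinity. Bounded convergence gives $q=\tilde q$, and averaging over $x$ gives \eqref{eq:two}.
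\end{proof}

Let $h(x)=1$ if $x$ is at most the median $(\log 2)/\lambda$ of $X$, and let $h(x)=-1$ otherwise.

\begin{proposition}\label{prop:dominance}
Consider GA with $\tau>0$ and $\tau+1/\lambda>1$, and let $\sigma$ solve \eqref{eq:sigma}. For all sufficiently small $\delta>0$, the gate $\tau_n=\tau+\delta h(X_{n-1})$ has the same throughput and satisfies
\[
\P(N\ge j)<\sigma^j\quad\text{for all }j\ge1,\qquad
\P(D>x)<\e^{-(1-\sigma)x}\quad\text{for all }x>0.
\]
\end{proposition}

\begin{proof}
The throughput is unchanged because $\E h(X)=0$. Let $s(\delta)$ and $\gamma(\delta)$ be given by Lemma~\ref{lem:two}, so that $s(0)=\sigma$ and $\gamma(0)=1$. Put
\[
\eta=1-\sigma,\qquad \ell=\tau+\frac1{\lambda+\eta},\qquad
b=\frac{\E[h(X)\e^{-\eta X}]}{\E\e^{-\eta X}}>0.
\]
The number $\sigma\ell$ is the slope of the strictly convex map $s\mapsto\E\e^{-(1-s)(\tau+X)}$ at its smaller fixed point, so $\sigma\ell<1$. Also $\ell>1$: with $y=\eta/(\lambda+\eta)$, equation \eqref{eq:sigma} gives
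\[
1-\eta=\e^{-\eta\tau}(1-y)>(1-\eta\tau)(1-y)>1-\eta\tau-y=1-\eta\ell.
\]

At $(s,\delta)=(\sigma,0)$, the function $\log\E\e^{-(1-s)(X+\tau+\delta h(X))}-\log s$ has partial derivatives $\ell-1/\sigma\neq0$ and $-\eta b$. The implicit function theorem gives
\[
(\log s)'(0)=-\frac{\eta b}{1-\sigma\ell}<0.
\]
When $\delta=0$, the expression for $\gamma$ in \eqref{eq:two} equals $1$ for every $s$. Only its direct dependence on $\delta$ therefore contributes to the derivative, and $(\log\gamma)'(0)=b$. Hence
\[
\bigl(\log(\gamma s)\bigr)'(0)=\frac{b\,\sigma(1-\ell)}{1-\sigma\ell}<0.
\]
For small $\delta>0$ we have both $s<\sigma$ and $\gamma s<\sigma$, so $\gamma s^j<\sigma^j$ for all $j\ge1$. The claim about $D$ follows from $\P(D>x)=\sum_{j\ge0}\P(N\ge j)\,\e^{-x}x^j/j!$.
\end{proof}

\begin{remark}
Proposition~1 of \citet{HR26} states that $\sigma<r$. Together with Proposition~\ref{prop:dominance} it gives $\gamma s^j<\sigma^j<r^j$ for all $j\ge1$. The order-two gate is thus at least as good as GA for every nondecreasing cost of the sojourn time.
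\end{remark}

\section{Optimal admission with full memory}\label{sec:optimal}

A general policy may randomize, react to rejected arrivals, and change over time. The next result shows that none of this helps when the cost is convex.

\begin{proposition}\label{prop:reduction}
Let $\pi_l$ be policies and let $n_l\to\infty$, with $\E_{\pi_l}T_{n_l}/n_l\to a<\infty$. There is a gate with spacing $a$ whose stationary sojourn time satisfies
\begin{equation}\label{eq:reduction}
\E c(D)\le\limsup_{l\to\infty}\frac1{n_l}\sum_{i=1}^{n_l}\E_{\pi_l}c(D_i)
\end{equation}
for every nonnegative, nondecreasing convex function $c$.
\end{proposition}

We use two published results. The first concerns integrable variables $\xi,\zeta$ with equal means and $\E(\xi-x)^+\le\E(\zeta-x)^+$ for all $x$. They can be coupled so that $\E[\zeta\mid\xi]=\xi$ \citep{S65}, and if their laws depend measurably on a parameter, the coupling can be chosen measurably \citep{LV17}. The second is that every $L^1$-bounded sequence has a subsequence whose Ces\`aro means converge almost surely to an integrable limit \citep{K67}.

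\begin{proof}
\emph{Step 1: one admission.} Fix a policy, and let $\mathcal F_j$ be the controller's information at $T_j$. Put
\[
t_j=\E[A_j\mid\mathcal F_{j-1}]-1/\lambda,\qquad \varphi(x)=\E[(A_j-x)^+\mid\mathcal F_{j-1}].
\]
For $x\ge0$, on the event $A_j>x$ the controller must still wait for an arrival after time $T_{j-1}+x$. Therefore
\[
\lambda\varphi(x)\ge\P(A_j>x\mid\mathcal F_{j-1})=-\varphi'(x+).
\]
It follows that $t_j\ge0$ and that $\e^{\lambda x}\varphi(x)$ is nondecreasing on $[0,\infty)$. For $x\le t_j$ we have $\varphi(x)\ge t_j+1/\lambda-x$. In particular $\varphi(t_j)\ge1/\lambda$, and so $\varphi(x)\ge\e^{-\lambda(x-t_j)}/\lambda$ for $x>t_j$. In both ranges the lower bound is the mean of $(t_j+X-x)^+$ with $t_j$ held fixed. Given $\mathcal F_{j-1}$, the coupling theorem therefore applies to $\xi=t_j+X$ and $\zeta=A_j$.

\emph{Step 2: a time-dependent gate.} Take independent uniform variables $U_j$, independent of everything else, and put $\mathcal G_j=\mathcal F_j\vee\sigma(U_1,\dots,U_j)$. Use $U_j$ to sample $\xi$ from its conditional law given $\mathcal F_{j-1}$ and $A_j$ in the coupling, and set $X_j=\xi-t_j$. Then $X_j$ is $\mathcal G_j$-measurable, is $\mathrm{Exp}(\lambda)$ and independent of $\mathcal G_{j-1}$, and satisfies $\E[A_j\mid\mathcal G_{j-1},X_j]=t_j+X_j$. Since $(X_i)_{i>j}$ is independent of $\mathcal G_j$,
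\[
\hat A_j:=\E[A_j\mid X_1,X_2,\dots]=f_j(X_{j-1},\dots,X_1)+X_j,
\]
where $f_j=\E[t_j\mid X_1,\dots,X_{j-1}]\ge0$. By (F1) and the conditional Jensen inequality, replacing every $A_j$ by $\hat A_j$ does not increase any $\E c(D_i)$. It leaves $\E T_n$ unchanged.

\emph{Step 3: averaging.} Apply Step 2 to $\pi_l$ and write $n=n_l$. Regard $f_1,\dots,f_n$ as functions of an infinite sequence, and extend this list periodically to all integer indices. The gate
\[
\tau^{(l)}=\frac1n\sum_{j=1}^nf_j(X_{-1},X_{-2},\dots)
\]
has spacing $\E_{\pi_l}T_n/n$. Fix $K<n$, and let $D^K$ be $D_0$ with the supremum in \eqref{eq:lindley} restricted to $m\le K$. Under $\tau^{(l)}$, the vector $(A_{-i})_{0\le i<K}$ is the average over $j=1,\dots,n$ of the vectors
\[
\bigl(X_{-i}+f_{j-i}(X_{-i-1},X_{-i-2},\dots)\bigr)_{0\le i<K}.
\]
For $j>K$, the $j$th vector has the law of $(\hat A_{j-i})_{0\le i<K}$. For $j\le K$, we bound the truncated sojourn time by a sum of $K+1$ service times. Convexity gives
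\begin{equation}\label{eq:average}
\E_{\tau^{(l)}}c(D^K)\le\frac1n\sum_{j=1}^n\E_{\pi_l}c(D_j)+\frac Kn\,\E c(S_0+\dots+S_K).
\end{equation}

\emph{Step 4: the limit.} The $\tau^{(l)}$ are bounded in $L^1$. Along a subsequence, their Ces\`aro means converge almost surely to a gate $\tau$, which does not depend on $c$ or $K$. Its spacing is at most $a$, by Fatou's lemma.

Suppose that $c$ is Lipschitz, so that the last term in \eqref{eq:average} tends to zero. The variable $c(D^K)$ is a continuous convex function of finitely many shifts of the gate. Convexity and Fatou's lemma therefore bound $\E_\tau c(D^K)$ by the right side of \eqref{eq:reduction}. Let $K\to\infty$, and then approximate a general $c$ from below by Lipschitz functions of the same kind. Monotone convergence gives \eqref{eq:reduction}. Finally, add a constant to $\tau$ to make the spacing exactly $a$. By (F1), this preserves \eqref{eq:reduction}.
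\end{proof}

\begin{remark}
This proof does not use exponential service. Proposition~\ref{prop:reduction} holds for independent, identically distributed service times with a finite mean.
\end{remark}

For a gate with $w(\tau)<\infty$, define in the stationary queue
\[
B=\min\{n\ge0:W_n=0\},\qquad \beta_\tau=\E[B\mid\mathcal H].
\]
When $\tau_0$ is chosen, customer $0$ is the next to be admitted. Thus $\beta_\tau$ is the controller's forecast of how many consecutive customers, starting with the next one, will have to wait.

\begin{theorem}\label{thm:optimal}
Let $\lambda>0$ and $\nu>1$.
\begin{enumerate}
\item[\rm(a)] For each $a>a_0$, exactly one gate with spacing $a$ minimizes $w$. Call the minimum $w^*(a)$. Every policy with spacing $a$ satisfies $\liminf_n n^{-1}\sum_{i\le n}\E D_i\ge w^*(a)$.
\item[\rm(b)] Exactly one gate $\tau^*$ attains the optimal welfare $u^*$ over all policies.
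\item[\rm(c)] A gate $\tau$ with $u(\tau)>0$ equals $\tau^*$ if and only if, almost surely,
\begin{equation}\label{eq:KKT}
\beta_\tau\le u(\tau),\qquad\text{with equality on }\{\tau>0\}.
\end{equation}
\item[\rm(d)] The gates in {\rm(a)} and {\rm(b)} are not constant. In particular, $u^*>u^*_\GA$.
\end{enumerate}
\end{theorem}

Condition \eqref{eq:KKT} balances two effects of a slightly longer closure. Postponing all later admissions saves waiting at the expected rate $\beta_\tau$, and it forgoes welfare at the rate $u(\tau)$.

\begin{proof}
\emph{Existence.} We use Proposition~\ref{prop:reduction} with $c(x)=x$. In (a), the infimum is finite by (F3). Taking the $\pi_l$ to be a minimizing sequence of gates shows that it is attained. Taking one fixed policy, and $n_l$ along which the lower limit is reached, gives the inequality.

In (b), we have $0<u^*_\RR\le u^*\le\lambda(\nu-1)$. Choose $\pi_l$ and $n_l\to\infty$ so that the ratios in \eqref{eq:welfare} tend to $u^*$. Their numerators are at most $n_l(\nu-1)$, so $\E T_{n_l}/n_l$ is bounded. Along a subsequence it tends to some $a$, and the average sojourn time tends to $\nu-u^*a$. Proposition~\ref{prop:reduction} gives a gate with spacing $a$ and $w\le\nu-u^*a$, and this gate is optimal. Every gate satisfies $w(\tau)+u^*(\E\tau+1/\lambda)\ge\nu$, with equality exactly when it is optimal. The optimal gates are therefore the minimizers of
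\[
J(\tau)=w(\tau)+u^*\,\E\tau.
\]

\emph{Uniqueness.} It suffices to show that $w$ is strictly convex where it is finite. Let $\tau,\tau'$ be gates with finite $w$ and waiting times $W_n,W'_n$, and suppose that the convexity inequality is an equality at their midpoint. Put $V=W_{-1}-\tau$, $V'=W'_{-1}-\tau'$ and $\Delta=S_{-1}-X_0$. Then $W_0=(V+\Delta)^+$ and $W'_0=(V'+\Delta)^+$. By (F1), customer $0$ waits at most $((V+V')/2+\Delta)^+$ under the midpoint gate. So $V+\Delta$ and $V'+\Delta$ have strictly opposite signs with probability zero.

The variable $\Delta$ is independent of $(V,V')$ and has a positive density on $\mathbb R$. Hence $V=V'$ almost surely. This gives $W_0=W'_0$, then $W_{-1}=W'_{-1}$ by stationarity, and finally $\tau=\tau'$.

\emph{The derivative of $w$.} Let $w(\tau)<\infty$. By (F2), the supremum defining $W_n$ is attained. The maximizer $K_n$ is almost surely unique, since the service times have densities and are independent of the $A_i$. We have $K_n=0$ if $W_n=0$, and $K_n=K_{n-1}+1$ otherwise. Hence $\{K_i>i\}=\{B>i\}$ for $i\ge0$. For an $\mathcal H$-measurable $\xi\ge0$ with shifts $\xi_n$, stationarity gives
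\begin{equation}\label{eq:transport}
\E\sum_{0\le i<K_0}\xi_{-i}=\sum_{i\ge0}\E\bigl[\xi\,\mathbf 1\{K_i>i\}\bigr]=\E[\xi\beta_\tau].
\end{equation}

Now let $w(\tau')<\infty$ as well, and consider $\tau+z(\tau'-\tau)$ for $0\le z\le1$. The sums in \eqref{eq:lindley} tend to $-\infty$ uniformly in $z$. On each path, $W_0$ is thus a maximum of finitely many affine functions of $z$, with right derivative $-\sum_{0\le i<K_0}(\tau'_{-i}-\tau_{-i})$ at $0$. The difference quotients decrease to this limit as $z\downarrow0$, and the quotient at $z=1$ is integrable. If $\tau'\ge\tau$, or if $\beta_\tau$ is bounded, monotone convergence and \eqref{eq:transport} yield
\begin{equation}\label{eq:derivative}
w(\tau')-w(\tau)\ \ge\ \frac{d}{dz}\,w\bigl(\tau+z(\tau'-\tau)\bigr)\Big|_{z=0+}=-\E[(\tau'-\tau)\beta_\tau].
\end{equation}

\emph{Part (c).} Suppose that \eqref{eq:KKT} holds, and put $g=u(\tau)$. By \eqref{eq:derivative}, every gate $\tau'$ with finite $w$ satisfies
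\[
w(\tau')+g(\E\tau'+1/\lambda)\ge w(\tau)+g(\E\tau+1/\lambda)=\nu.
\]
Hence $u(\tau')\le g$, and $\tau=\tau^*$ by (b).

Conversely, let $\tau=\tau^*$ and put $\zeta=u^*-\beta_\tau$. The directional derivatives of $J$ at $\tau$ are nonnegative. The choice $\tau'=\tau+\mathbf 1_F$, for $F\in\mathcal H$, gives $\E[\mathbf 1_F\zeta]\ge0$. Thus $0\le\zeta\le u^*$, and $\beta_\tau$ is bounded. By (F3) and \eqref{eq:derivative}, we then have $\E[\tau'\zeta]\ge\E[\tau\zeta]$ for every bounded gate $\tau'$ of finite order with spacing above $1$. Choose $0<\alpha<1$ so that $\alpha\tau$ still has spacing above $1$. It is an $L^1$ limit of such gates, so $\alpha\E[\tau\zeta]\ge\E[\tau\zeta]$. This forces $\tau\zeta=0$ almost surely.

\emph{Part (d).} Proposition~\ref{prop:dominance} rules out a positive constant in both (a) and (b). The gate $\tau=0$ does not have spacing above $a_0$, so it remains to rule it out in (b), for $\lambda<1$. On the event $X_{-1}+\dots+X_{-m}\le1$, which has positive probability, \eqref{eq:lindley} shows that $B>n$ whenever
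\[
S_{-m-1}+\dots+S_{-1}>1+X_0+\dots+X_n.
\]
The last event is independent of $\mathcal H$, and for fixed $n$ its probability tends to $1$ as $m\to\infty$. So $\beta_0$ is essentially unbounded, and \eqref{eq:KKT} fails. Finally, $u^*_\GA$ is attained: GA welfare is continuous in the threshold, is positive for some threshold, and tends to $0$ at infinity and to $-\infty$ at the stability boundary, if there is one. Hence $u^*>u^*_\GA$.
\end{proof}

\section{Scheduled admission}\label{sec:SA}

To estimate $w^*$ we need a policy with long memory whose delay can be computed. Fix $a>a_0$. Under \emph{scheduled admission} (SA), the $n$th admitted customer is the first arrival after time $\max\{T_{n-1},na\}$. Unlike GA, this policy makes up for time lost in long open periods.

Put $r=1/a$. For $z>r$, let $\theta_z\in(0,z)$ solve $z-\theta_z=z\e^{-a\theta_z}$. The stationary sojourn time in a D/M/1 queue with spacing $a$ and service rate $z$ is $\mathrm{Exp}(\theta_z)$. The equation can be written as $az=\phi(a\theta_z)$, where
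\[
\phi(x)=\frac{x}{1-\e^{-x}}=\frac x2+\frac x2\coth\frac x2=x+\frac{x}{\e^x-1}.
\]
For $x>0$ we have $\phi'(x)\ge1/2$, $\phi(x)<1+x$ and $1+x/2\le\phi(x)\le1+x/2+x^2/12$. Consequently,
\begin{equation}\label{eq:theta}
\frac{d\theta_z}{dz}\le2,\qquad z-\theta_z<r,\qquad
\theta_z\le2(z-r)\le\theta_z+\frac{a\theta_z^2}{6}.
\end{equation}

The SA system behaves as two exponential stations in tandem with evenly spaced input. The following computation is only a tool, and we claim no novelty for it.

\begin{lemma}\label{lem:SA}
If $\lambda\ne1$ and $a>a_0$, then SA has spacing $a$ and
\begin{equation}\label{eq:SA}
\lim_{n\to\infty}\E D_n=\frac1{\theta_1}+\frac1{\theta_1+\theta_\lambda}\left(\frac{\theta_\lambda-\theta_1}{\lambda-1}-1\right).
\end{equation}
\end{lemma}

\begin{proof}
Put $Y_n=T_n-na$ and $Z_n=Y_n+D_n$, with $Y_0=Z_0=0$. Then
\[
Y_n=(Y_{n-1}-a)^++X_n,\qquad Z_n=\max\{Y_n,Z_{n-1}-a\}+S_n.
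\]
The recursion is monotone, so both sequences increase stochastically. For $0\le x\le y$, let $H_n(x,y)=\P(Y_n\le x,Z_n\le y)$. Then $H_n=\mathcal T^n1$, where
\[
\mathcal TG(x,y)=\int_0^y\e^{-(y-z)}\int_0^{x\wedge z}\lambda\e^{-\lambda((x\wedge z)-v)}\,G(v+a,z+a)\,dv\,dz.
\]

Define $\psi_z(x)=\e^{zx}(1-\e^{-\theta_zx})$ and the column vector $\Psi=(\psi_\lambda,\psi_1)^{\mathsf T}$. Note that $\Psi(0)=0$ and $\psi_z'(x)=z\e^{-za}\psi_z(x+a)$. Let
\begin{align*}
H(x,y)&=\frac{\e^{-\lambda x-y}}{1-\lambda}\det\bigl[\Psi(x),\,(\Psi'-\lambda\Psi)(y)\bigr]\\
&=(1-\e^{-\theta_\lambda x})\Bigl(1-\frac{1-\lambda-\theta_1}{1-\lambda}\,\e^{-\theta_1y}\Bigr)
-\frac{\theta_\lambda(1-\e^{-\theta_1x})}{1-\lambda}\,\e^{-\theta_\lambda x-(1-\lambda+\theta_\lambda)(y-x)}.
\end{align*}
By \eqref{eq:theta}, $1-\lambda+\theta_\lambda>0$. So $H$ is bounded, and it tends to $1$ as $x\to\infty$, uniformly in $y\ge x$.

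We check that $\mathcal TH=H$. The identity for $\psi_z'$ gives
\[
(1-\lambda)\,\lambda H(v+a,z+a)=\e^{-\lambda v-z}\det\bigl[\Psi'(v),\,(\Psi''-\lambda\Psi')(z)\bigr].
\]
Integrating in $v$, we obtain
\[
(1-\lambda)\,\e^y\,\mathcal TH(x,y)=\int_0^y\e^{-\lambda(x\wedge z)}\det\bigl[\Psi(x\wedge z),\,(\Psi''-\lambda\Psi')(z)\bigr]dz.
\]
On $[0,x]$ the integrand is the derivative of $\e^{-\lambda z}\det[\Psi(z),\Psi'(z)]$. The integral over $[x,y]$ equals
\[
\e^{-\lambda x}\det[\Psi(x),(\Psi'-\lambda\Psi)(y)]-\e^{-\lambda x}\det[\Psi(x),\Psi'(x)].
\]
Adding the two parts proves $\mathcal TH=H$.

Next, $\mathcal T$ is the transition operator of the chain
\[
(x,y)\to\bigl(\min\{x,y-S\}-X+a,\ y-S+a\bigr),
\]
with $S\sim\mathrm{Exp}(1)$ independent of $X$, killed when $\min\{x,y-S\}<X$. If it survives $n$ steps, its first coordinate is at least
\[
na-\max_{1\le m\le n}\Bigl(\sum_{i=1}^mS_i+\sum_{i=m}^nX_i\Bigr)\ge n(a-a_0)-o(n)
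\]
almost surely, by the strong law. Hence $H-H_n=\mathcal T^n(H-1)\to0$.

In particular, $\P(Z_n\le y)\to H(y,y)$. Monotone convergence and integration give
\[
\E Z_n\to\int_0^\infty\bigl(1-H(y,y)\bigr)dy
=\frac1{\theta_\lambda}+\frac1{\theta_1}-\frac1{\theta_1+\theta_\lambda}+\frac{\theta_\lambda-\theta_1}{(\lambda-1)(\theta_1+\theta_\lambda)}.
\]
The $Y_n$ are D/M/1 sojourn times, so $\E Y_n\to1/\theta_\lambda$. Both claims follow.
\end{proof}

Let $L^*(r)=r\,w^*(1/r)$. By Little's law, this is the mean number in the system under the best gate with throughput $r$. Under RR the mean number is $r/(1-r)$.

\begin{proposition}\label{prop:bounds}
For all $\lambda>0$ and $0<r<\min\{1,\lambda\}$,
\begin{equation}\label{eq:bounds}
\frac{r}{2(1-r)}\ \le\ L^*(r)\ \le\ \frac{r}{2(1-r)}+\frac{r}{2(1+\lambda-2r)}+\frac13.
\end{equation}
\end{proposition}

\begin{proof}
By (F2) and \eqref{eq:theta}, $w^*(a)\ge1/\theta_1\ge1/(2(1-r))$. For $\lambda\ne1$, Theorem~\ref{thm:optimal}(a), Lemma~\ref{lem:SA} and \eqref{eq:theta} give
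\[
w^*(a)\le\frac1{\theta_1}+\frac1{\theta_1+\theta_\lambda}
\le\Bigl(\frac1{2(1-r)}+\frac a6\Bigr)+\Bigl(\frac1{2(1+\lambda-2r)}+\frac a6\Bigr).
\]
For $\lambda=1$, thin the arrivals at random to a rate $\lambda'\in(r,1)$, apply SA to the thinned stream, and let $\lambda'\uparrow1$.
\end{proof}

\section{Social welfare and the full-memory Price of Forgetting}\label{sec:PoF}

Let $u^*_k$ be the supremum of welfare over gates of order $k$, so that $u^*_1=u^*_\GA$. Define the full-memory Price of Forgetting by
\[
\mathrm{PoF}^*(\lambda,\nu)=u^*/u^*_\RR.
\]
\citet{HR26} show that $u^*_\GA/u^*_\RR=1$ when $\lambda<1$ and $\nu\ge(2-\lambda)/(1-\lambda)^2$. In contrast, Theorem~\ref{thm:optimal}(d) gives $\mathrm{PoF}^*>u^*_\GA/u^*_\RR\ge1$ for all $\lambda>0$ and $\nu>1$.

We first determine how much a gate of a given order can gain.

\begin{proposition}\label{prop:order}
Let $k\ge1$. If $\lambda\le1$, then $u^*_k-u^*_\RR\le k\lambda$. Moreover,
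\begin{equation}\label{eq:order}
\sup_{\lambda<1,\ \nu>1}\bigl(u^*_k-u^*_\RR\bigr)=k.
\end{equation}
For fixed $\lambda<1$ and $\nu>1$, $u^*_k$ increases to $u^*$ as $k\to\infty$.
\end{proposition}

\begin{proof}
Take a gate with $w=w(\tau)<\infty$, and put $t=\E\tau$ and $a=t+1/\lambda$. In the stationary queue, let $Q(x)$ count the customers with index at most $0$ who are present $x$ time units after admission $0$. Little's law gives $\E\int_0^{A_1}Q(x)\,dx=w$. The open period $X_1$ is exponential and independent of $(\tau_1,Q)$, so
\[
\E\int_{\tau_1}^{A_1}Q(x)\,dx=\frac{\E Q(A_1)}{\lambda}=\frac{\E N}{\lambda}.
\]
Also $\E N=w-1$. Let $w_\RR=a/(a-1)$ be the mean sojourn time under RR at the same throughput. Combining these relations,
\begin{equation}\label{eq:identity}
\E\int_0^{\tau_1}\bigl(Q(x)-\E N\bigr)dx=w-a(w-1)=(a-1)(w_\RR-w).
\end{equation}

If the gate has order $k$, then $\tau_1$ depends only on $X_0,\dots,X_{2-k}$, which are independent of $N_{1-k}$. Since $Q(x)\le N_{1-k}+k$, the left side of \eqref{eq:identity} is at most $kt$. For $\lambda\le1$ we have $t\le a-1$, and so $w_\RR-w\le k$. Therefore $u(\tau)\le u^*_\RR+k/a\le u^*_\RR+k\lambda$.

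For the lower bound in \eqref{eq:order}, let $\lambda<1$ and take
\[
\tau_1=\delta\,\mathbf 1_F,\qquad F=\{X_0+\dots+X_{2-k}\le\delta\},
\]
where the sum is empty if $k=1$. Then $t=\delta\P(F)$. On $F$, at most $(k+1)\delta$ time units separate admission $1-k$ from the end of the closure $\tau_1$. Given the admission instants, departures occur at rate at most one. Since $F$ is independent of $N_{1-k}$, it follows that
\[
\E[Q(x)\mid F]\ge\E N+k-(k+1)\delta\qquad(0\le x\le\delta).
\]
Choose $\nu=(1-1/a)^{-2}$, so that $1/a$ is the best throughput for RR. By \eqref{eq:identity},
\[
u^*_k-u^*_\RR\ge\frac{w_\RR-w}{a}\ge\frac{k-(k+1)\delta}{a}\cdot\frac{t}{t+1/\lambda-1}.
\]
Let $\lambda\uparrow1$ and then $\delta\downarrow0$. The right side tends to $k$.

Finally, fix $\lambda<1$. The gates $\E[\tau^*\mid X_{-1},\dots,X_{1-k}]$ have order $k$ and the same spacing as $\tau^*$, and they converge to $\tau^*$ almost surely. Their sums in \eqref{eq:lindley} are bounded above by those for $\tau=0$, which tend to $-\infty$ and have an integrable supremum. Their waiting times therefore converge almost surely and in mean to that of $\tau^*$, and $u^*_k\to u^*$.
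\end{proof}

\begin{remark}
In the original units the supremum in \eqref{eq:order} is $kC$. The case $k=1$ gives the sharp constant in the bounded-gain remark of \citet{HR26}. The order counts remembered open periods. We do not claim the same upper bound for every policy that remembers $k$ admission instants.
\end{remark}

The next proposition shows how the gain grows when memory is unlimited.

\begin{proposition}\label{prop:large}
\leavevmode
\begin{enumerate}
\item[\rm(a)] If $\lambda<1$, then
\[
\frac1{12(1-\lambda)}-\frac12\ \le\ \sup_{\nu>1}\bigl(u^*-u^*_\RR\bigr)\ \le\ \frac{\lambda}{2(1-\lambda)}.
\]
\item[\rm(b)] If $\lambda=1$, then $\nu-\sqrt{3\nu}-\frac13\le u^*\le\nu-\sqrt{2\nu}+\frac12$.
\item[\rm(c)] If $\lambda>1$, then $\nu-\sqrt{2\nu}-\frac1{2(\lambda-1)}-\frac13\le u^*\le\nu-\sqrt{2\nu}+\frac12$.
\end{enumerate}
For fixed $\lambda\ge1$ and $\nu\to\infty$,
\[
u^*_\GA=\nu-\sqrt{2(1+\lambda^{-2})\,\nu}+O(1),
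\]
and so $u^*-u^*_\GA$ is of exact order $\sqrt\nu$.
\end{proposition}

\begin{proof}
By Theorem~\ref{thm:optimal}, $u^*$ is the maximum of $\nu r-L^*(r)$ over $0<r<\min\{1,\lambda\}$. Write $x=1-r$. The lower bound in \eqref{eq:bounds} gives
\[
\nu r-L^*(r)\le\nu-\nu x-\frac1{2x}+\frac12\le\nu-\sqrt{2\nu}+\frac12.
\]
For $\lambda=1$, the upper bound in \eqref{eq:bounds} is at most $3/(4x)+1/3$, and we take $x=\sqrt{3/(4\nu)}$. For $\lambda>1$, it is at most $1/(2x)+1/(2(\lambda-1))+1/3$, and we take $x=1/\sqrt{2\nu}$. This proves (b) and (c).

Let $\lambda<1$. At throughput $r$, the gain over RR is at most $r/(2(1-r))$, which gives the upper bound in (a). The lower bound is negative when $\lambda\le\sqrt2-1$. Otherwise take $x=(1-\lambda)/(2-\sqrt2)\in(1-\lambda,1)$ and $\nu=x^{-2}$. Then $r=1-x$ is the best throughput for RR, and $1+\lambda-2r=\sqrt2\,x$. By \eqref{eq:bounds},
\[
u^*-u^*_\RR\ge\frac{1-x}{2x}\Bigl(1-\frac1{\sqrt2}\Bigr)-\frac13\ge\frac{3-2\sqrt2}{2(1-\lambda)}-\frac12,
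\]
and $(3-2\sqrt2)/2>1/12$.

For GA with $\lambda\ge1$, the parameter $\eta=1-\sigma$ ranges over $(0,1)$. By \eqref{eq:sigma}, as $\eta\downarrow0$,
\[
a=\frac1\lambda-\frac{\log(1-\eta)+\log(1+\eta/\lambda)}{\eta}=1+c\eta+O(\eta^2),\qquad c=\frac{1+\lambda^{-2}}2.
\]
The mean number in the system is thus $r/\eta=c/x+O(1)$. This is uniform in $x\in(0,1)$, since both $r/\eta$ and $c/x$ are bounded when $\eta$ is bounded away from $0$. Maximizing $\nu-\nu x-c/x$ gives $u^*_\GA=\nu-2\sqrt{c\nu}+O(1)$.
\end{proof}

At $\lambda=1$, both RR and GA lose $2\sqrt\nu$ to leading order, and by Proposition~\ref{prop:order} so does the best gate of any fixed order. Full memory lowers the coefficient to between $\sqrt2$ and $\sqrt3$. We have not determined its value.

The situation is different when the reward barely covers the cost of one service. In that regime GA is almost optimal, and the divergence rate found for it by \citet{HR26} cannot be improved by any policy.

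\begin{proposition}\label{prop:small}
Fix $\lambda>0$, put $\kappa=\lambda/(1+\lambda)$, and let $\varepsilon=\nu-1\downarrow0$. Let $y>1$ solve $y-\log y=1+1/\lambda+\log(\kappa/\varepsilon)$, so that $y=\log(1/\varepsilon)+\log\log(1/\varepsilon)+O(1)$. Then
\[
\frac{u^*}{u^*_\GA}=1+O\Bigl(\frac\varepsilon y\Bigr),\qquad
\mathrm{PoF}^*(\lambda,\nu)=\frac4{\varepsilon y}\bigl(1+O(\varepsilon)\bigr).
\]
\end{proposition}

\begin{proof}
Put $g=\varepsilon/y$ and $t=y-1-1/\lambda$. Then $\kappa\e^{-t}=g$ and $\varepsilon=g(t+1+1/\lambda)$. For any gate, $W_0\ge(S_{-1}-A_0)^+$. The tangent-line bound for the exponential at $t$ therefore gives
\[
w(\tau)-1\ge\E\e^{-A_0}=\kappa\,\E\e^{-\tau}\ge g(1+t-\E\tau)=\varepsilon-g(\E\tau+1/\lambda).
\]
Hence $u(\tau)\le g$, and $u^*\le g$ by Theorem~\ref{thm:optimal}(b).

Now use GA with threshold $t$, which tends to infinity. The root $\sigma$ decreases in $t$ and satisfies $\sigma\le\e^{-(1-\sigma)t}$, so $\sigma t\to0$. Equation \eqref{eq:sigma} reads
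\[
\sigma=g\,\e^{\sigma t}\,\frac{1+\lambda}{1+\lambda-\sigma},
\]
and so $\sigma/(1-\sigma)=g+O(g^2t)$. Consequently,
\[
u^*_\GA\ge\frac{\varepsilon-g-O(g^2t)}{t+1/\lambda}=g-O(g^2).
\]
Both claims follow, since $u^*_\RR=(\varepsilon^2/4)(1+O(\varepsilon))$.
\end{proof}

Table~\ref{tbl:delay} compares mean sojourn times at equal throughput, evaluated from \eqref{eq:sigma} and \eqref{eq:SA}. The optimum $w^*$ lies between the last two columns. In the second row, GA saves about $1\%$ of the delay under RR, while SA saves about $17\%$.

\begin{table}[h]
\centering
\begin{tabular}{ccrrrr}
\hline
$\lambda$ & $r$ & RR & GA & SA & Lower bound $1/\theta_1$\\
\hline
0.95 & 0.90 & 10.0 & 9.5 & 8.3 & 5.2\\
0.99 & 0.98 & 50.0 & 49.5 & 41.6 & 25.2\\
2 & 0.90 & 10.0 & 6.1 & 5.4 & 5.2\\
2 & 0.99 & 100.0 & 62.3 & 50.5 & 50.2\\
\hline
\end{tabular}
\caption{Mean sojourn time at throughput $r$, with $\mu=1$.}\label{tbl:delay}
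\end{table}

\end{document}
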